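# A Quasi-Polynomial Approximation Scheme for Location Problems with Interconnected Facilities on Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the median and covering problems with interconnected facilities, two open facilities can communicate if they are within a given radius, and all open facilities must be connected to a root. We consider instances whose distances are shortest-path distances in a network with no $K_h$ minor. Opening costs, demands and radii are arbitrary. For fixed $h$ and $\varepsilon$, we give a deterministic $(1+\varepsilon)$-approximation in quasi-polynomial time that relaxes neither the communication radius nor the covering radius. Unless NP has quasi-polynomial algorithms, a minor-closed class of networks admits such a scheme exactly when it is not the class of all graphs. We also prove that a compact flow formulation has integrality gap $(h\log n)^{O(1)}$ on these networks, where $n$ counts nodes and customers. Both upper bounds follow from one separator theorem, whose proof uses neither an embedding nor the graph minor structure theorem.

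**Keywords:** Combinatorial Optimization, Discrete Location Problems, Network Design, Approximation Schemes, Graph Minors

## 1. Introduction

The *Median Problem with Interconnected Facilities* (MPIF) and the *Covering Problem with Interconnected Facilities* (CPIF) were introduced by Cherkesly et al. [8]. Both ask for a set of facilities that serves customers cheaply and forms a connected communication network. Kuzbakov and Ljubić [18] compared several formulations. They showed that the LP bounds of their single-commodity and multi-commodity flow models can both be too small by a factor linear in the number of sites. They also observed that the structure of the communication graph strongly affects how difficult an instance is.

This raises the question of which instances can be solved nearly optimally, and which admit a formulation with a guaranteed bound. The communication graph itself offers little to work with, since it can contain large cliques even when the sites lie on a line. However, links and service distances are measured in the same underlying network. We show that it suffices for this network to exclude a minor.

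### Our contribution

- We give a quasi-polynomial approximation scheme for the MPIF and the CPIF on $K_h$-minor-free networks (Theorem 2). Only the opening cost is approximated: the total service cost does not exceed that of the solution we compare with. The exponent of the running time is polynomial in $h$, $\log n$ and $1/\varepsilon$.
- We show that, on the same networks, a formulation with one commodity per customer has integrality gap $(h\log n)^{O(1)}$. It can be rounded in expected polynomial time (Theorem 3).
- We obtain a dichotomy for minor-closed classes of networks (Corollary 2). We also obtain quasi-polynomial schemes for node-weighted Steiner tree and weighted connected domination on every proper minor-closed class (Corollary 1).

The exponents hidden in these bounds are large, and the algorithms are not meant for computation.

Sections 1.1 and 1.2 contain the definitions and the related literature. Section 2 proves the separator theorem. Section 3 derives the approximation scheme, and Section 4 analyzes the formulation. Section 5 treats special cases and the dichotomy, and Section 6 concludes.

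### 1.1. Problem definitions and notation

The *network* is a connected graph $H$ with positive rational edge lengths and shortest-path distance $d$. We are given a set $I\subseteq V(H)$ of *sites* that includes the root $0$, opening costs $g_i\ge0$, and a set $J$ of customers located at nodes of $H$. Put $n=|V(H)|+|J|$. Throughout Sections 2–4, $H$ has no $K_h$ minor for a given $h\ge3$.

In the graph $G_I$, two sites are adjacent if their distance is at most $r$. A set $S\subseteq I$ is *interconnected* if $0\in S$ and $G_I[S]$ is connected.

**Definition 1** (Objective). Each customer $j$ has a nondecreasing function $\varphi_j$ of the distance, with values in $[0,\infty]$. The *service cost* of $S$ is $\varphi(S)=\sum_{j\in J}\varphi_j(d(j,S))$. We seek an interconnected set minimizing $g(S)+\varphi(S)$.

With demand $d_j$ and covering radius $R\le\infty$, the two problems are as follows.

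- In the MPIF, $\varphi_j(s)=d_js$ for $s\le R$, and $\varphi_j(s)=\infty$ otherwise.
- In the CPIF, $\varphi_j(s)=0$ for $s\le R$, and $\varphi_j(s)=d_j$ otherwise. The trade-off coefficient of [18] is absorbed into $g$.

For $A\subseteq I$, let $N[A]$ be the set of sites within distance $r$ of $A$. A *ball* is the set of sites within some distance of some node of $H$. There are at most $n^2$ nonempty balls. Two node sets of $H$ *touch* if they intersect or are joined by an edge. The *cost* of a path in $G_I$ is the sum of the costs of its sites.

We fix an integer $\kappa\ge2$ such that every simple $K_h$-minor-free graph on $k$ nodes has at most $\kappa k$ edges. One can take $\kappa=O(h\sqrt{\log h})$ [17].

### 1.2. Related literature

- *Connected sensor cover.* Huang et al. [16] give a constant approximation for unit costs in the Euclidean plane when $R/r$ is bounded. A polynomial-time scheme for weighted connected domination in unit disk graphs appears in [23].
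- *Covering without connectivity.* For planar networks, Marx and Pilipczuk [20] developed Voronoi separators. Pilipczuk et al. [21] used them for a quasi-polynomial scheme in the style of [2]. Browne and Chang [6] obtain a constant approximation by contracting Voronoi cells, an operation that also underlies our Lemma 2.
- *Steiner trees.* With node weights, Demaine et al. [11] give a constant approximation on minor-free graphs. With edge weights, quasi-polynomial schemes follow from the embeddings of Cohen-Addad et al. [10]. We know of no earlier scheme for node weights on all proper minor-closed classes.
- *Group Steiner trees.* Belgi and Nutov [5] rule out polylogarithmic ratios in polynomial time for the node-weighted problem on general graphs, under the Satisfiability Hypothesis. They obtain such ratios when the graph to be connected excludes a minor. That result does not apply to $G_I$, which need not exclude any minor.
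- *Path separators.* Separators made of few paths are known for minor-free graphs [1] and, together with their neighborhoods, for unit disk graphs [15]. Friggstad and Mousavi [13] buy such separators in planar graphs. Chekuri et al. [7] do so starting from an LP solution, and Section 4 follows their pattern.

Lemma 3 adapts the branch-set argument of Alon et al. [3] and Plotkin et al. [22]. Our sampling arguments are in the style of Clarkson and Shor [9], and Lemma 5 is an application of multiplicative weights [4].

## 2. A separator theorem for interconnected facilities

### 2.1. Regions and divisions

Fix site costs $c\ge0$ and a number $\rho>0$. Let $Q$ be a nonempty set of sites, regarded as already open. A site outside $N[Q]$ is called *remote*. For sites $u,x\notin Q$, define:

- $U_Q(u)=\{z\in V(H):d(z,u)<d(z,Q)\}$, the nodes at which $u$ improves on $Q$.
- $D_Q(x)$, the set consisting of $x$ and the last sites of all paths $x,u_1,\dots,u_\ell$ in $G_I$ such that $u_1,\dots,u_\ell$ are remote and have total cost at most $\rho$.
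- $\mathcal R_Q(x)=\bigcup_{u\in D_Q(x)}U_Q(u)$, the *region* of $x$.

Informally, the region of $x$ contains every node whose service might depend on opening $x$. All these sets shrink as $Q$ grows. The triangle inequality gives three further facts.

- **(F1)** If $z\in U_Q(u)$, every shortest $u$–$z$ path lies in $U_Q(u)$.
- **(F2)** If $v$ is remote and adjacent to $u$, then $v\in U_Q(u)$.
- **(F3)** Let $z$ lie on a shortest path between equal or adjacent sites $u,v$. If a site $s$ has $d(z,s)\le\min\{d(z,u),d(z,v)\}$, then $s\in N[u]\cap N[v]$.

**Definition 2** (Division). A *division* consists of a set $Q$ and a partition $(I_0,I_1,Z)$ of $I\setminus Q$ such that no region of a site in $I_0$ touches a region of a site in $I_1$. *Side* $i$ is the set $I_i\cup Z$. A customer is assigned to side 1 if it lies in the region of a site of $I_1$, and to side 0 otherwise.

Consider a path of cost at most $\rho$ from a site of $N[Q]$ to a site $u\notin Q$. We call its suffix starting at its last site in $N[Q]$ a *branch* of $u$. A branch contains no site of $Q$, and its first site has a neighbor in $Q$.

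**Lemma 1.** *In a division:*

1. *Every branch is contained in one of the two sides.*
2. *If $d(j,u)<d(j,Q)$, every branch of $u$ is contained in the side of customer $j$.*
3. *If $u,v$ are adjacent and have no common neighbor in $Q$, then any branch of $u$ and any branch of $v$ are contained in a common side.*

*Proof.* Every site $x$ on a branch of $u$ has $u\in D_Q(x)$, and so $U_Q(u)\subseteq\mathcal R_Q(x)$. Since $u\in U_Q(u)$, these regions all intersect, which proves 1. In case 2 they all contain $j$, which proves 2. In case 3, (F3) shows that every node of a shortest $u$–$v$ path lies in $U_Q(u)\cup U_Q(v)$. Hence these two sets touch, and 3 follows. □

**Theorem 1.** *Let $0<\delta\le1$. Suppose that $c$ vanishes on a nonempty set $B\subseteq I$, and that every site is reached from $B$ by a path of cost at most $\rho$. For every probability distribution $\mu$ on $I$ there is a division such that*

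- *$B\subseteq Q$, and every component of $G_I[Q]$ meets $B$;*
- *$c(Q)\le K\rho$, where $K=(h\log n/\delta)^{O(1)}$ depends only on $h,n,\delta$;*
- *$\mu(Z)\le\delta$ and $\mu(I_0),\mu(I_1)\le2/3$.*

*It can be found in expected polynomial time, or deterministically with an extra factor $n^{O(K)}$.*

### 2.2. Two consequences of the excluded minor

**Lemma 2.** *Let $P_1,\dots,P_k$ be disjoint nonempty sets of sites, called classes. Suppose that any two sites of a class are joined by a sequence of sites of that class in which consecutive sites lie in a ball meeting no other class. Then at most $\kappa k$ pairs of classes are met by a ball that meets no third class.*

*Proof.* Assign each node of $H$ to its nearest site in $\bigcup_aP_a$, breaking ties by a fixed order. The resulting cells are connected. Suppose that a ball with center $z$ contains a site $u$ of some class. Every node on a shortest $z$–$u$ path is assigned to a site in that ball. Therefore the cells of each class have a connected union, and the unions of two classes are adjacent if a ball meets just these two classes. Contracting the unions gives a minor of $H$ on $k$ nodes. □

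A graph $\Gamma$ is *drawn in $H$* if each vertex has a location in $V(H)$, and each edge has a nonnegative length and a *route*. The route is a walk in $H$ between the locations of the two ends. Routes may overlap arbitrarily.

The *trace* of a walk in $\Gamma$ is the set of nodes on its locations and routes. For $C\subseteq V(H)$, the graph $\Gamma-C$ omits the vertices located in $C$ and the edges whose routes meet $C$. A *$\lambda$-neighborhood* is the set of vertices within distance $\lambda$ of a given vertex.

**Lemma 3.** *Let $\Gamma$ be drawn in $H$, with edge lengths at most $\lambda$ and nonnegative vertex weights. In polynomial time one can find a set $C$, covered by the traces of at most $h^2$ walks of length at most $4\lambda$, such that every $\lambda$-neighborhood in $\Gamma-C$ has at most half of the total weight.*

*Proof.* We maintain disjoint, connected, pairwise adjacent sets $T_1,\dots,T_q\subseteq V(H)$, initially none. Necessarily $q<h$. Let $C$ be their union. Call a vertex *heavy* if its $\lambda$-neighborhood in $\Gamma-C$ has more than half of the total weight. We stop when no vertex is heavy.

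Otherwise, choose a heavy vertex $v$, and let $V'$ be its $3\lambda$-neighborhood. For every omitted edge with an end in $V'$, follow the route from that end and mark the set $T_i$ containing the first node in $C$. Discard all unmarked sets.

Discarding restores no edge at $V'$, so the walks from $v$ of length at most $3\lambda$ are unchanged. Any vertex that is heavy afterwards is within distance $2\lambda$ of $v$, because the two $\lambda$-neighborhoods intersect. Its $\lambda$-neighborhood is thus unchanged, and it was already heavy.

For each remaining $T_i$, take a shortest walk from $v$ to an end in $V'$ of an edge that marked $T_i$. Append the route of that edge, stopping just before its first node in $C$. Let $T$ be the union of the resulting node sets and the location of $v$.

The set $T$ is connected, disjoint from the remaining sets, and adjacent to each of them. It is covered by the traces of at most $h$ walks of length at most $4\lambda$. Adding $T$ to the family removes $v$ and creates no heavy vertex. Hence there are at most $|V(\Gamma)|$ iterations. □

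**Lemma 4.** *In Lemma 3, let the total weight be at most 1 and let $0<\eta\le1/2$. With at most $4h^2/\eta$ walks of length at most $4\lambda/\eta^2$, every $\lambda$-neighborhood can be given weight at most $\eta$.*

*Proof.* Let $k=\lceil\log_2(1/\eta)\rceil$ and $\lambda_i=3^{k-i}\lambda$. In stage $i=1,\dots,k$ we reduce all $\lambda_i$-neighborhoods to weight at most $2^{-i}$.

In the current graph, choose a maximal family of disjoint $\lambda_i$-neighborhoods of weight more than $2^{-i}$. It has at most $2^i$ members. Every $\lambda_i$-neighborhood of such weight lies in the $3\lambda_i$-neighborhood of one of their centers. Each of these enlarged neighborhoods has weight at most $2^{1-i}$, by the previous stage or trivially for $i=1$. Apply Lemma 3, with radius $\lambda_i$, to the weights restricted to each of them, and delete all the resulting sets. Summing over the stages gives the bounds. □

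### 2.3. Proof of Theorem 1

Set

$$L=\lceil4\delta^{-1}\ln(2n)\rceil,\qquad\theta=\frac{\delta}{220h^2L},\qquad t=\lceil8\kappa/\theta^2\rceil,\qquad T=16\kappa t^4 .$$

We start with $Q=B$. To *buy* a connected set of sites is to add it to $Q$, together with a cheapest path from $B$ to it. That path costs at most $\rho$. We first buy every site of mass more than $t^{-4}$.

Let $G_Q$ be the subgraph of $G_I$ induced by the remote sites. Give its edge $uv$ the length $(c(u)+c(v))/2\le\rho$, and a shortest $u$–$v$ path of $H$ as its route. For remote $u$, let $A_Q(u)=N[X]$, where $X$ is the $2\rho$-neighborhood of $u$ in $G_Q$. For other sites, put $A_Q(u)=\emptyset$.

Steps 1 and 2 ensure that little mass can reach any one site or node. Step 3 then constructs the division.

#### Step 1: little mass is attached to any remote site

We establish the following property, which is preserved by later purchases:

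$$\mu(A_Q(u))\le t^{-4}\quad\text{for every site }u. \tag{1}$$

Let $Y\ne\emptyset$ be the set of sites violating (1), and let $\nu$ be uniform on $Y$. We describe a round that halves $Y$.

Apply Lemma 4 to $G_Q$ with weights $\nu$, $\lambda=5\rho$ and $\eta=T^{-3}$, and buy the sites of the walks. Suppose that the route of an edge $uv$ meets the trace of a bought walk at $z$. Then $z$ is on the route of a bought edge $u'v'$, where possibly $u'=v'$. Apply (F3) to whichever of $u,v,u',v'$ is nearest to $z$. In every case $u$ or $v$ is no longer remote. The same argument applies to a site located in the trace. Hence every $5\rho$-neighborhood in the new graph $G_Q$ has $\nu$-weight at most $T^{-3}$.

Draw $u_1,\dots,u_T$ from $\nu$ and $x_1,\dots,x_T$ from $\mu$, all independently. Call a pair $(i,a)$ *good* if

$$x_a\in A_{Q\cup\{x_b:\,b\ne a\}}(u_i).$$

With probability at least $1-1/T$, those $u_i$ that are still remote are pairwise more than $5\rho$ apart in $G_Q$. Their $2\rho$-neighborhoods are then disjoint and nonadjacent. We claim that in this event at most $(2\kappa+1)T$ pairs are good.

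For each good pair, take a witnessing path from $u_i$ and stop it at its first site in $N[x_a]$. The path avoids $N[x_b]$ for all $b\ne a$. For each $i$, at most one of these paths consists of $u_i$ alone, and we discard the corresponding pairs.

Form one class from the remaining paths of each $u_i$, and one class $\{x_a\}$ for each $a$ that occurs in a remaining pair. These classes are disjoint. Indeed, no $x_b$ lies on a path, and $x_a=x_b$ with $b\neq a$ would prevent $(i,a)$ from being good.

The ball of radius $r$ around a nonfinal site of a path contains the next site and meets no other class. The ball of radius $r$ around the final site contains $x_a$ and meets no third class. By Lemma 2, at most $2\kappa T$ pairs remain, which proves the claim.

The expected number of good pairs is therefore at most $(2\kappa+2)T\le4\kappa T$. By symmetry, for a set $X$ of $T-1$ independent samples from $\mu$ and an independent $u\sim\nu$,

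$$\mathbb E\,\mu(A_{Q\cup X}(u))\le4\kappa/T=t^{-4}/4 .$$

Two applications of Markov's inequality show that, with probability at least $1/2$, buying $X$ leaves at most $|Y|/2$ violating sites. We find such an $X$ by repeated sampling or by enumeration. After $O(\log n)$ rounds, (1) holds.

#### Step 2: little mass reaches any node

We next establish

$$\mu\{x\notin Q:z\in\mathcal R_Q(x)\}\le\theta\quad\text{for every }z\in V(H). \tag{2}$$

Say that $x\notin Q$ *reaches* a ball $\beta$ if $D_Q(x)$ meets $\beta$. A ball is *heavy* if it avoids $Q$ and is reached by sites of total mass more than $\theta$. The sites closer to $z$ than $Q$ form a ball, so (2) holds once no ball is heavy.

Whenever $x$ reaches a heavy ball $\beta$, fix a path $P(x,\beta)$ from $x$ into $\beta$, as in the definition of $D_Q(x)$. We claim that one of these paths meets at least a $t^{-5}$ fraction of the heavy balls. Buying it removes these balls from the heavy ones and creates no new heavy ball. Thus $O(t^5\log n)$ purchases suffice.

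Suppose that the claim fails. Independently draw $x_1,\dots,x_t$ from $\mu$, and a uniformly random heavy ball $\beta_{ab}$ for each unordered pair $\{a,b\}$. Call the pair *active* if both $x_a$ and $x_b$ reach $\beta_{ab}$. The expected number of active pairs is at least

$$\theta^2t(t-1)/2\ge2\kappa t. \tag{3}$$

Consider the following events, whenever the paths in question are defined.

1. $P(x_a,\beta_{ab})$ meets the ball drawn for a different pair.
2. $P(x_a,\beta_{ab})$ has a second site $u$, and $x_e\in A_Q(u)$ for some $e\ne a$.
3. $x_a=x_e\notin Q$ for some $e\ne a$.

The path $P(x_a,\beta_{ab})$ depends only on $x_a$ and $\beta_{ab}$. For fixed indices, an event of type 1 therefore has probability at most $t^{-5}$, and an event of type 2 or 3 has probability at most $t^{-4}$. By the union bound, one of them occurs with probability at most $2/t$.

Assume that none occurs. Let class $P_a$ be the union of the paths $P(x_a,\beta_{ab})$ over the active pairs containing $a$.

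Take such a path with second site $u$, and let $v$ be one of its sites other than $x_a$. If $N[v]$ met a class $P_e$ with $e\ne a$, then $x_e$ would belong to $A_Q(u)$. This is because the remote parts of the two paths together cost at most $2\rho$. So the ball $N[v]$ meets no other class, and it contains the predecessor of $v$.

Together with the absence of type 3, this shows that the classes are disjoint and satisfy the hypothesis of Lemma 2. For an active pair, $\beta_{ab}$ meets $P_a$ and $P_b$ and no third class. Hence at most $\kappa t$ pairs are active.

The expected number of active pairs is thus at most $\kappa t+(2/t)\binom t2\le(\kappa+1)t$. This contradicts (3).

#### Step 3: the division

Let $\Gamma$ have as vertices the sites outside $Q$ and a separate copy of every node of $H$, with the obvious locations. It has three kinds of edges:

- the edges of $G_Q$, with their lengths and routes;
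- a *spoke* of length $\rho$ from each site $u$ to the copy of each $z\in U_Q(u)$, routed along a shortest path;
- a copy of each edge of $H$, with length $\rho$.

Apply Lemma 3 with weights $\mu$ on the sites and $\lambda=9L\rho$. We obtain a set $C$ and at most $h^2$ walks. Each walk contains at most $37L$ copies of nodes. Its edges from $G_Q$ can be divided into at most $73L$ subwalks of length at most $2\rho$.

Buy all sites on the walks, at total cost $O(h^2L\rho)$, and call the resulting open set $Q'$. Put

$$Z'=\{x\notin Q':\mathcal R_{Q'}(x)\cap C\ne\emptyset\}.$$

To bound $\mu(Z')$, let $x\in Z'$. Choose $z\in C$ and $s\in D_{Q'}(x)$ with $d(z,s)<d(z,Q')$. Then $z$ is not the location of a bought site, which leaves three cases.

- The node $z$ is on the route of an edge $uv$ of $G_Q$ used by a walk. By (F3), $s\in N[u]\subseteq N[Q']$, which forces $s=x$. Thus $x\in A_Q(u_0)$, where $u_0$ is the first site of the subwalk containing $uv$.
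- The node $z$ is on a spoke of a walk, from $u$ to the copy of $z'$. Since $u\in Q'$,
$$d(z',s)\le d(z',z)+d(z,s)<d(z',u)<d(z',Q).$$
Thus $z'\in\mathcal R_Q(x)$.
- The copy of $z$ is on a walk. Then $z\in\mathcal R_Q(x)$.

By (1), (2) and $t^{-4}\le\theta$, we get $\mu(Z')\le110h^2L\theta=\delta/2$.

Let $\Lambda$ be the graph on $I\setminus(Q'\cup Z')$ in which two sites are adjacent if their regions with respect to $Q'$ touch. For a vertex $x$ of $\Lambda$ and $z\in\mathcal R_{Q'}(x)$, the copy of $z$ is within distance $4\rho$ of $x$ in $\Gamma-C$. To see this, use two spokes to reach the first remote site of the defining path, by (F2). Then follow the remote part of that path, and finish with a spoke. By (F1) and (F2), all these routes lie in $\mathcal R_{Q'}(x)$, which avoids $C$.

Adjacent vertices of $\Lambda$ are therefore within distance $9\rho$ in $\Gamma-C$. Consequently, the vertices within $L$ steps of any vertex of $\Lambda$ have mass at most $1/2$.

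We finish by region growing. While the remaining part of $\Lambda$ has mass more than $1/2$, choose a vertex of mass at least $1/(2n)$. Grow breadth-first layers around it until the next layer has at most $\delta/2$ times the mass collected so far. This happens within $L$ steps, since $(1+\delta/2)^{L+1}>2n$. Remove the collected set as one *part*, and discard the next layer. What remains at the end is the last part.

The discarded layers have total mass at most $\delta/2$, and together with $Z'$ they form $Z$. The parts are pairwise nonadjacent and have mass at most $1/2$ each. They can be grouped into $I_0$ and $I_1$ of mass at most $2/3$ each. Indeed, let $I_0$ be a part of mass at least $1/3$ if there is one. Otherwise, add parts to $I_0$ until its mass reaches $1/3$ or none is left.

This is a division with open set $Q'$. The number of purchases, and the cost of each in units of $\rho$, are polynomial in $h,L,t,T$ and $\log n$. This gives the bound $K\geq T$. Apart from the choice of $X$ in Step 1, all operations are deterministic and take polynomial time. □

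## 3. An approximation scheme for the MPIF and the CPIF

**Theorem 2.** *Let $H$ have no $K_h$ minor and let $0<\varepsilon\le1$. A deterministic algorithm, running in time $2^{(h\log n/\varepsilon)^{O(1)}}$ times a polynomial in the input length, computes a list of interconnected sets with the following property. For every interconnected set $S^*$, the list contains a set $S$ with*

$$g(S)\le(1+\varepsilon)\,g(S^*)\qquad\text{and}\qquad\varphi(S)\le\varphi(S^*).$$

The best set in the list is a $(1+\varepsilon)$-approximation for the MPIF or the CPIF.

### 3.1. Finding a division for an unknown solution

We would like to apply Theorem 1 to the distribution of opening costs in $S^*$, which is unknown. The next lemma removes this difficulty.

**Lemma 5.** *In the setting of Theorem 1, let $\delta\le1/24$. One can compute $3^{O(\delta^{-2}\log n)}$ divisions, each with the first two properties in that theorem, such that for every distribution $\mu^*$ on $I$ one of them satisfies*

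$$\mu^*(Z)\le2\delta,\qquad\mu^*(I_0\cup Z)\le3/4,\qquad\mu^*(I_1\cup Z)\le3/4. \tag{4}$$

*Proof.* Start with the uniform distribution $\mu$ and compute its division. Branch over the three sets $A\in\{Z,\,I_0\cup Z,\,I_1\cup Z\}$. In each branch, multiply $\mu$ by $1+\delta$ on $A$, normalize, and repeat. Stop at depth $\lceil2\delta^{-2}\ln n\rceil+1$.

If the current division violates (4), one of the three sets has $\mu^*(A)>\mu(A)+\delta$. In that branch, the relative entropy $\sum_i\mu^*(i)\ln(\mu^*(i)/\mu(i))$ decreases by

$$\mu^*(A)\ln(1+\delta)-\ln(1+\delta\mu(A))\ge\mu^*(A)(\delta-\delta^2/2)-\delta\mu(A)\ge\delta^2/2 .$$

It starts at most at $\ln n$ and is never negative, so some computed division satisfies (4). □

### 3.2. The recursion

Assume for now that the sites have positive integer costs $\hat g$, and let $m=\lceil K/\delta\rceil$. A subproblem consists of a set $J'$ of customers and a set $B\ni0$ of open sites. The set $B$ need not be connected.

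**Definition 3** (Replacement). A set $F\subseteq I\setminus B$ is *attached* if every component of $G_I[B\cup F]$ meets $B$. Its *pattern* is the partition of $B$ induced by these components. An attached set $F'$ *replaces* $F$ if both of the following hold:

- Any two sites of $B$ connected in $G_I[B\cup F]$ are connected in $G_I[B\cup F']$.
- The service cost of $J'$ under $B\cup F'$ is at most that under $B\cup F$.

**Algorithm 1:** $\mathrm{Solve}(J',B,k)$

1. Put $\emptyset$ in the list. If $k=0$, return the list.
2. For every integer $W\in[1,\hat g(I)]$ and every $M\subseteq I\setminus B$ with $|M|\le m$, do the following.
   - Set $\rho=W/m$. Let $c=0$ on $B\cup M$ and $c=\hat g$ elsewhere.
   - Apply Lemma 5, with open set $B\cup M$, to the set $I'$ of sites reachable from $B\cup M$ at cost at most $\rho$.
   - For every resulting division, split $J'$ into $J_0,J_1$ according to the sides. Call $\mathrm{Solve}(J_0,Q,k-1)$ and $\mathrm{Solve}(J_1,Q,k-1)$.
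   - For every pair $F'_0,F'_1$ from the two returned lists, add $(Q\setminus B)\cup F'_0\cup F'_1$ to the list if it is attached.
3. For each pattern and each value of $\hat g$, keep one set of least service cost. Return the list.

**Proposition 1.** *For every attached $F$ with $\hat g(F)<(4/3)^k$, the list contains a set $F'$ that replaces $F$ and has $\hat g(F')\le(1+3\delta)^k\hat g(F)$.*

*Proof.* We use induction on $k$. The case $F=\emptyset$, which includes $k=0$, is immediate. Otherwise put $W=\hat g(F)$ and $\rho=W/m$.

*Choice of $M$.* Take a spanning forest of $G_I[B\cup F]$ whose roots are the sites of $B$. Repeatedly choose a deepest non-root site whose remaining subtree costs more than $\rho$. Put this site in $M$ and detach its subtree. This gives $|M|\le m$. Every site of $F\setminus M$ is now reached from a neighbor of $B\cup M$ by a path in $F$ of cost at most $\rho$. In particular, $F\subseteq I'$.

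*The two subproblems.* Choose a division satisfying (4) for the distribution $\mu^*=\hat g/W$ on $F$. The paths just found give a branch for every $u\in F\setminus Q$. Let $F_i$ be the union of those branches that are contained in side $i$. Each $F_i$ is attached to $Q$, and

$$\hat g(F_i)\le\tfrac34W,\qquad\hat g(F_0)+\hat g(F_1)\le\hat g(F\setminus Q)+2\delta W. \tag{5}$$

By Lemma 1(2), each customer in $J_i$ is as close to $Q\cup F_i$ as to $Q\cup F$.

*Connectivity.* Call two sites of $Q$ equivalent if they are related in the transitive closure of the patterns of $F_0$ and $F_1$. For $u\in F\setminus Q$, let $q(u)\in Q$ be a neighbor of the first site of its branch. For $u\in Q$, let $q(u)=u$. We show that $q(u)$ and $q(v)$ are equivalent for every edge $uv$ of $G_I[Q\cup F]$.

- If $u,v\in Q$, this is clear.
- If only $v$ is in $Q$, the branch of $u$ is $\{u\}$. By Lemma 1(1) it lies in some $F_i$, where it joins $q(u)$ to $v$.
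- If $u,v\notin Q$ have a common neighbor in $Q$, apply the previous case twice.
- Otherwise, Lemma 1(3) puts both branches in the same $F_i$.

Hence sites of $Q$ that are connected in $G_I[Q\cup F]$ are equivalent.

*Recombination.* By (5) and induction, the recursive calls return replacements $F'_i$ of $F_i$. Put $F'=(Q\setminus B)\cup F'_0\cup F'_1$. Equivalent sites of $Q$ are connected in $G_I[B\cup F']$. Thus the connections within $B$ are preserved, and every site of $M$ is connected to $B$.

Every site of $Q$ is connected to $B\cup M$, and both $F'_i$ are attached to $Q$. So $F'$ is attached. Since opening further sites cannot increase a service cost, $F'$ replaces $F$.

Finally, $\hat g(Q\setminus B)\le\hat g(M)+K\rho\le\hat g(M)+\delta W$ and $M\subseteq F\cap Q$. With (5), this gives

$$\hat g(Q\setminus B)+\hat g(F_0)+\hat g(F_1)\le(1+3\delta)W,$$

and the cost bound follows by induction. Step 3 keeps a set with the same pattern and cost and no larger service cost. □

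*Proof of Theorem 2.* Include $\{0\}$ in the output. For $S^*\ne\{0\}$, enumerate the largest cost $\gamma$ of a non-root site of $S^*$, and discard all more expensive non-root sites. If $\gamma=0$, output the component of the root. Otherwise set

$$\sigma=\frac{\varepsilon\gamma}{4n},\qquad\hat g_i=\lfloor g_i/\sigma\rfloor+1\quad(i\ne0),\qquad\hat g_0=1 .$$

Then $g_i\le\sigma\hat g_i\le g_i+\sigma$ for $i\ne0$, and $\hat g(I)=O(n^2/\varepsilon)$.

Take $k=\lfloor\log_{4/3}\hat g(I)\rfloor+1$ and $\delta=\varepsilon/(24k)$. Call $\mathrm{Solve}(J,\{0\},k)$, and output every returned set together with the root. By Proposition 1, $F=S^*\setminus\{0\}$ has a replacement $F'$ with

$$g(F')\le e^{\varepsilon/8}\bigl(g(F)+\varepsilon\gamma/4\bigr)\le(1+\varepsilon)g(F).$$

Each level of the recursion adds at most $m$ components to $G_I[B]$. Hence there are at most $(1+km)^{1+km}$ patterns in any call. Each call makes at most $\hat g(I)(n+1)^m3^{O(\delta^{-2}\log n)}$ recursive calls, and the depth is $k=O(\log(n/\varepsilon))$. The time bound follows. □

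## 4. A compact formulation with a polylogarithmic gap

The multi-commodity model of [18] has one commodity per facility and bounds its flow edge by edge. We instead use one commodity per customer, as in connected facility location [14], and bound its total flow into each site.

Let $A_I$ contain both orientations of every edge of $G_I$. The variable $y_i$ opens site $i$, and $w_{ji}$ assigns customer $j$ to site $i$. Assignments of infinite cost are fixed to zero.

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i\in I}g_iy_i+\sum_{j\in J}\sum_{i\in I}\varphi_j(d(j,i))\,w_{ji}\\
\text{s.t.}\quad&\sum_{i\in I}w_{ji}=1&&j\in J\\
&\sum_{(k,i)\in A_I}f^j_{ki}-\sum_{(i,k)\in A_I}f^j_{ik}=w_{ji}&&j\in J,\ i\in I\setminus\{0\}\\
&\sum_{(k,i)\in A_I}f^j_{ki}\le y_i&&j\in J,\ i\in I\setminus\{0\}\\
&y_0=1,\quad y\in\{0,1\}^I,\quad f,w\ge0 .
\end{aligned}\tag{6}
$$

In an integer solution, customers are assigned only to open sites connected to the root. The other open sites can be closed without increasing the cost. Hence the optimum of (6) equals that of Definition 1.

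**Theorem 3.** *Let $H$ have no $K_h$ minor. Any solution of the LP relaxation of (6) can be rounded, in expected polynomial time, to an interconnected set. Its opening cost is at most $(h\log n)^{O(1)}$ times the fractional opening cost, and its service cost is at most twice the fractional service cost.*

*Proof.* We first filter the assignments as in [19]. Let $s_j$ be the least radius within which half of the assignment of $j$ lies, and let $\beta_j$ be the ball of this radius around $j$. Then $\varphi_j(s_j)$ is at most twice the fractional service cost of $j$. It remains to find a cheap interconnected set meeting every $\beta_j$.

Put

$$V=\sum_{i\ne0}g_iy_i,\qquad\ell=\lceil\log_{4/3}n\rceil,\qquad\delta=\frac1{24\ell}.$$

A subproblem has an interconnected set $B$, a set $F\subseteq I\setminus B$ of weight $W=\sum_{i\in F}g_iy_i$, and some customers whose balls avoid $B$. Each of these customers has a flow on paths within $F$ from $N[B]$ to $\beta_j$, with load at most $y_i$ at site $i$. At depth $k$, this flow has value at least $1/2-k\delta$. Path decomposition gives the initial subproblem, with $B=\{0\}$ and $F=I\setminus\{0\}$.

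Suppose that $k<\ell$ and $W>0$. Put $\rho=W/\delta$. For each customer, the flow-weighted sum of path costs is at most $W$. Discarding the paths of cost more than $\rho$ therefore loses at most $\delta$ units of flow.

Apply Theorem 1 to the sites reachable from $B$ at cost at most $\rho$, with $c=g$ outside $B$. Give each such site of $F$ the mass $g_iy_i/W$, and put any remaining mass on the root. Open the resulting set $Q$, at additional cost at most $KW/\delta$. It is interconnected because $B$ is.

Drop the customers whose balls meet $Q$. For every other customer $j$, each flow path ends at a site closer to $j$ than $Q$. Replace the path by its branch, which lies in the side of $j$ by Lemma 1(2). This gives two subproblems with open set $Q$ and site sets $F\cap(I_i\cup Z)$. Their weights are at most $3W/4$ each, and sum to at most $(1+\delta)W$.

We stop when $k=\ell$ or $W=0$. In either case $W\le V/n$, and every remaining customer has flow at least $1/4$. One of its paths therefore costs at most $4V/n$, and we open that path. The union of all opened sites is interconnected and costs at most

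$$g_0+4V+\frac K\delta\sum_{k<\ell}(1+\delta)^kV\le g_0+(4+2\ell K/\delta)V .$$

There are $O(2^\ell)=n^{O(1)}$ subproblems, which gives the time bound. □

For comparison, Example 1 of [18] with a single customer is realized by a planar network. The two flow models studied there have a gap linear in $|I|$ on it.

## 5. Special cases and the role of the excluded minor

**Corollary 1.** *For fixed $h$ and $\varepsilon$, the following can be computed in quasi-polynomial time.*

1. *For the cardinality-constrained MPIF and CPIF on $K_h$-minor-free networks, an interconnected set of at most $(1+\varepsilon)p$ sites whose service cost is at most the optimum with $p$ sites.*
2. *A $(1+\varepsilon)$-approximation for node-weighted Steiner tree and for weighted connected dominating set on $K_h$-minor-free graphs.*
3. *A $(1+\varepsilon)$-approximation for the MPIF and the CPIF in the Euclidean plane, with rational data and arbitrary radii.*

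*Proof.* For 1, apply Theorem 2 with unit opening costs.

For 2, use the given graph as the network, with unit lengths, $r=1$, and every node a site. For Steiner tree, place a customer at each terminal with infinite cost at positive distance, and take a terminal as the root. For domination, place a customer at each node with infinite cost beyond distance 1, and try every root. All other service costs are zero.

For 3, draw the segments between all pairs of input points and make every crossing a node. This planar network has polynomial size and preserves the distances between input points. Distinct values among these distances and the radii differ by at least $2^{-b}$, with $b$ polynomial in the input length. Rounding the edge lengths up to sufficiently many bits, and increasing the radii by the rounding error, therefore preserves all links and covering relations. The transportation costs change by a factor of at most $1+\varepsilon$. Apply Theorem 2 with $h=5$ and rescale $\varepsilon$. □

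**Corollary 2.** *Assume that $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$, and let $\mathcal C$ be a minor-closed class of graphs. The MPIF, and likewise the CPIF, has a quasi-polynomial approximation scheme on networks from $\mathcal C$ if and only if $\mathcal C$ is not the class of all graphs.*

*Proof.* A proper minor-closed class excludes some $K_h$, so Theorem 2 applies.

Conversely, take a set cover instance. Join a root of cost zero, by edges of length 1, to one unit-cost site for each set. For each element, add a customer joined by edges of length 2 to the sets containing it. Put $r=1$ and $R=2$.

The MPIF with zero demands is then the set cover instance. So is the CPIF with penalties exceeding twice the number of sets. Approximating set cover within a factor 2 is NP-hard [12], which excludes a scheme on general networks. □

## 6. Conclusions

When links and service distances come from one network with an excluded minor, opening a few cheap paths splits a location problem with interconnected facilities into two nearly independent problems. Applied to an unknown optimal solution, this gives a quasi-polynomial approximation scheme. Applied to a fractional solution, it gives a polylogarithmic integrality gap.

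We have not shown that these networks admit a polynomial-time scheme, or that formulation (6) has a constant gap for fixed $h$. Facility capacities are also not covered, since our arguments let every customer use its nearest open site.
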